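\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\IEL}{\mathrm{IEL}}
\newcommand{\Up}{\operatorname{Up}}
\newcommand{\Te}{T^{\mathrm e}}
\newcommand{\Tg}{T^{\mathrm g}}

\title{The Existentially Closed Algebras of Intuitionistic Epistemic Logic $\IEL$ Have a $\Pi^1_1$-Complete Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the first-order theory of the class of existentially closed $\IEL$-algebras is $\Pi^1_1$-complete, and that the theory of the infinitely generic $\IEL$-algebras is many-one equivalent to true second-order arithmetic. There are continuum many elementarily inequivalent existentially closed $\IEL$-algebras. For Heyting algebras, both theories are decidable as a consequence of uniform interpolation. The lower bounds hold for every logic between $\IEL^-$ and $\IEL$, and are exact when the logic is recursively axiomatisable. The proof starts from Li's counterexample to uniform interpolation, read as a first-order definition of finite iteration. It gives the same three results for closure algebras, the algebras of $S4$.
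\end{abstract}

\section{Introduction}

Uniform interpolation is a form of quantifier elimination. Pitts~\cite{Pitts} showed that the consequences of an intuitionistic formula which omit a given variable are generated by one computable formula, and dually for its sufficient premises. Ghilardi and Zawadowski~\cite{GZ} used this to obtain the model completion of the theory of Heyting algebras. Its models are the \emph{existentially closed} Heyting algebras: those which solve every finite system of equations and inequations that is solvable in an extension. In these algebras first-order quantifiers can be eliminated effectively, so their theory is decidable.

The logics $\IEL^-$ and $\IEL$ of Artemov and Protopopescu~\cite{AP} add to intuitionistic logic a normal modality satisfying $\varphi\to\Box\varphi$; the logic $\IEL$ also has the axiom $\neg\Box\bot$. Provability in $\IEL$ is PSPACE-complete~\cite{KY}, as it is in intuitionistic logic. However, Li~\cite{Li} recently proved that uniform interpolation fails in every logic between the two. The $p$-free consequences of
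\begin{equation}\label{eq:li}
(q\to p)\land(\Box p\to p)\land(p\to r)
\end{equation}
in $\IEL$ are generated by the formulas $\Box^nq\to r$, and no finite number of these suffices. The example follows the fixed-point pattern used by Kowalski and Metcalfe~\cite{KM} to refute coherence, and so it rules out a model completion.

Existentially closed algebras exist nonetheless, as do Robinson's infinitely generic algebras~\cite{Robinson}, the usual substitute for the models of a model completion. We ask how complicated their theories are. The obstruction in \eqref{eq:li} is a single, very regular sequence, and one might expect the theories to remain decidable. We show that they attain the largest complexity possible for a recursively axiomatised variety. The theory of existentially closed $\IEL$-algebras is $\Pi^1_1$-complete, and the theory of infinitely generic $\IEL$-algebras has the degree of true second-order arithmetic.

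The closest earlier work concerns closure algebras. Lipparini~\cite{Lipparini} showed that they have no model companion. Scowcroft~\cite{Scowcroft} gave non-elementary axioms for the existentially closed ones, and proved that the finitely generic and the infinitely generic closure algebras are elementarily inequivalent. To our knowledge, the complexity of the two theories considered here has not been determined for closure algebras either. Our proof applies to them, and it replaces two elementary types by continuum many. The general upper bounds, and examples of this complexity such as division rings, are in Hirschfeld and Wheeler~\cite{HW}.

The proof has three main steps. First, in an existentially closed algebra, the first two conjuncts of \eqref{eq:li} define finite iteration:
\[
a\le\Box^nb\text{ for some }n
\quad\Longleftrightarrow\quad
\forall p\,\bigl((b\le p\text{ and }\Box p\le p)\Rightarrow a\le p\bigr).
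\]
An element below some $\Box^kq$ can therefore stand for a natural number, its height over $q$. Second, we compare heights. This is the main difficulty, since two such elements may lie in unrelated branches of a Kripke frame. We attach to each height an open set of roots, defined by a boundedness condition, and compare these sets near suitable roots. Comparing numbers through boundedness is an idea of Boja\'nczyk, Parys and Toru\'nczyk~\cite{BPT}, from their proof that the logic MSO+U is undecidable. Third, since we have no definition of an individual root, we evaluate arithmetic over sets of roots by forcing. Translations of this kind were used by Gurevich and Shelah~\cite{GS} for the monadic theory of order.

Section~2 collects the background. Section~3 gives the frame constructions, and Section~4 codes the natural numbers. Section~5 proves the main theorem, Section~6 treats closure algebras, and Section~7 lists some remaining questions.

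\section{Preliminaries}

This section fixes the algebraic semantics, recalls the model theory that we use, and puts arithmetic into a convenient form. All reductions are computable many-one reductions.

\subsection{Algebras and Frames}

An \emph{$\IEL^-$-algebra} is a Heyting algebra with an operation satisfying $\Box(a\land b)=\Box a\land\Box b$ and $a\le\Box a$. It is an \emph{$\IEL$-algebra} if also $\Box0=0$. Logics are closed under modus ponens and substitution. For $L\supseteq\IEL^-$, an \emph{$L$-algebra} is an $\IEL^-$-algebra validating $L$. Every such algebra satisfies
\begin{equation}\label{eq:strong}
a\to b\ \le\ \Box a\to\Box b.
\end{equation}

A \emph{frame} is a poset $X$ with a serial relation $R\subseteq{\le}$ such that $x\le x'\mathrel{R}y'\le y$ implies $x\mathrel{R}y$. Its upsets form an $\IEL$-algebra $\Up(X)$, where $\Box U=\{x:R[x]\subseteq U\}$. A maximal point $m$ satisfies $m\mathrel{R}m$, so
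\begin{equation}\label{eq:max}
x\le m\text{ and }m\text{ maximal}\quad\Longrightarrow\quad x\mathrel{R}m.
\end{equation}
A map $\pi\colon X'\to X$ is a \emph{bounded morphism} if $\pi[{\uparrow}x]={\uparrow}\pi(x)$ and $\pi[R[x]]=R[\pi(x)]$ for all $x$. If it is surjective, then $\pi^{-1}$ embeds $\Up(X)$ into $\Up(X')$.

The \emph{canonical frame} $X$ of an $\IEL$-algebra $A$ consists of its prime filters, ordered by inclusion, with $x\mathrel{R}y$ iff $\{a:\Box a\in x\}\subseteq y$. The map $a\mapsto\widehat a=\{x:a\in x\}$ embeds $A$ into $\Up(X)$. The sets $\widehat a$ and their complements generate a compact topology in which each $R[x]$ is closed. Every point of $X$ lies below a maximal point.

\subsection{Existentially Closed and Generic Algebras}

Let $\mathcal V$ be a variety in a finite language. An algebra $A\in\mathcal V$ is \emph{existentially closed} (e.c.) if every existential sentence with parameters in $A$ that holds in an extension in $\mathcal V$ holds in $A$. Elementary subalgebras of e.c.\ algebras are e.c. We use the following standard results; see~\cite{Robinson} and~\cite[Chapters 3 and 7]{HW}.

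\begin{theorem}[Robinson; Hirschfeld--Wheeler]\label{thm:generic}
There is a unique subclass of $\mathcal V$, whose members are called \emph{(infinitely) generic}, such that every member of $\mathcal V$ embeds into a generic algebra, embeddings between generic algebras are elementary, and elementary subalgebras of generic algebras are generic. Generic algebras are e.c., and the union of a chain of generic algebras is generic.

Let $\Te(\mathcal V)$ and $\Tg(\mathcal V)$ be the sets of first-order sentences true in all e.c.\ and in all generic members of $\mathcal V$, respectively. If $\mathcal V$ is recursively axiomatisable, then $\Te(\mathcal V)$ is $\Pi^1_1$ and $\Tg(\mathcal V)$ reduces to true second-order arithmetic.
\end{theorem}

We write $\Te(L)$ and $\Tg(L)$ when $\mathcal V$ is the variety of $L$-algebras.

A \emph{system} over $A$ is a countable set of quantifier-free formulas in finitely many variables with parameters in $A$. We call $A$ \emph{countably compact} if every system that is finitely satisfiable in $A$ has a solution in $A$. A countably compact e.c.\ algebra thus solves every system that is solvable in an extension.

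\begin{lemma}\label{lem:compact}
Every member of $\mathcal V$ embeds into a countably compact generic algebra.
\end{lemma}

\begin{proof}
Above the given algebra, build a continuous chain $(A_\alpha)_{\alpha<\omega_1}$ of generic algebras in which $A_{\alpha+1}$ contains an $\aleph_1$-saturated elementary extension of $A_\alpha$. The union is generic. A system over the union has its parameters in some $A_\alpha$. If it is finitely satisfiable in the union, then it is so in the e.c.\ algebra $A_\alpha$, and hence it has a solution in $A_{\alpha+1}$.
\end{proof}

\subsection{Arithmetic with Monotone Functions}

Let $\mathcal M$ be the set of non-decreasing functions $g\colon\omega\to\omega$ with $g(0)=0$. The \emph{$\mathcal M$-formulas} are built from $x\le x'$ and $g(x)=x'$ by $\neg$, $\land$ and $\forall$. Number variables range over $\omega$ and function variables over $\mathcal M$. An $\mathcal M$-sentence is \emph{simple} if it has the form $\exists g_1\cdots\exists g_\ell\,\eta$, where $\eta$ has no function quantifiers.

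\begin{lemma}\label{lem:arith}
True second-order arithmetic reduces to the set of true $\mathcal M$-sentences. The set of true simple sentences is $\Sigma^1_1$-hard.
\end{lemma}

\begin{proof}
Zero and successor are definable from $\le$. We have $x+y=z$ iff some $g$ satisfies $g(1)=x$, $g(y+1)=z$, and $g(k+1)=g(k)+1$ for all $k\ge1$. We have $xy=z$ iff some $g$ satisfies $g(y)=z$ and $g(k+1)=g(k)+x$ for all $k$. The sets $\{k:g(k)<g(k+1)\}$ exhaust the subsets of $\omega$. This proves the first claim.

It is $\Sigma^1_1$-hard to decide whether a nondeterministic two-counter machine, started with empty counters, has a computation that visits its initial state infinitely often~\cite{AH}. For each transition $\tau$, let $g_\tau(k)$ count its uses in the first $k$ steps. Let $g_i^+(k)$ and $g_i^-(k)$ count the increments and decrements of counter $i$. Without function quantifiers, we can say that each function grows by at most one at each step, that exactly one $g_\tau$ grows, and that the $g_i^\pm$ grow as this transition prescribes. We can also say that consecutive transitions match, that the initial state occurs at time $0$ and infinitely often, and that $g_i^-(k)\le g_i^+(k)$ for all $k$. A zero test at time $k$ is expressed by $g_i^+(k)=g_i^-(k)$. Thus the existence of the computation is a simple sentence.
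\end{proof}

\section{Finite Iteration in Existentially Closed Algebras}

We isolate four properties of $\IEL$-algebras and establish them by extending canonical frames. Sections~4 and~5 use only these properties and countable compactness.

\subsection{Root Spaces}

For an element $d$ of an $\IEL$-algebra $A$, let $Y_d$ be the set of filters that are maximal among those omitting $d$. We call its members \emph{roots}, and put $[a]=\{y\in Y_d:a\in y\}$.

\begin{lemma}\label{lem:roots}
The sets $[a]$ are exactly the clopen sets of a Stone topology on $Y_d$. We have $[a\land b]=[a]\cap[b]$, $[a\lor b]=[a]\cup[b]$ and $[a\to d]=Y_d\setminus[a]$. Moreover, $[a]=\varnothing$ iff $a\le d$.
\end{lemma}

\begin{proof}
Roots are prime by distributivity. A root cannot contain both $a$ and $a\to d$, and by maximality it contains one of them. By Zorn's lemma, every filter omitting $d$ extends to a root. This gives the last claim. It also gives compactness: if a family of sets $[a]$ has the finite intersection property, then the elements $a$ generate a filter omitting $d$. Hence the sets $[a]$ form a field of sets that separates points and generates a compact topology.
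\end{proof}

In particular, Boolean conditions on clopen subsets of $Y_d$ are quantifier-free conditions on elements of $A$.

\subsection{Adequate and Rich Algebras}

Write $a\preceq b$ if $a\le\Box^nb$ for some $n\ge0$.

\begin{definition}\label{def:rich}
An $\IEL$-algebra is \textbf{adequate} if it satisfies the following two conditions.
\begin{itemize}
\item[\rm(F)] $a\preceq b$ iff $a\le p$ for every $p$ such that $b\le p$ and $\Box p\le p$.
\item[\rm(G)] If $a_1,\dots,a_\ell\le d$ and $U_1,\dots,U_\ell$ is a clopen partition of $Y_d$, then there is $a\le a_1\lor\dots\lor a_\ell$ with $U_i\subseteq[a\leftrightarrow a_i]$ for all $i$.
\end{itemize}
It is \textbf{rich} if it is also countably compact and satisfies the following two conditions.
\begin{itemize}
\item[\rm(C)] If $\neg q=0$ and $q\le c_0\le c_1\le\cdots$, then there is $w$ with $q\lor(q\to\Box^nw)=c_n$ for all $n$.
\item[\rm(T)] There are $q$ and $d\ne1$ such that $\neg q=0$, $(\Box^{k+1}q\to\Box^kq)\le d$ for all $k$, and $Y_d$ has no isolated points.
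\end{itemize}
\end{definition}

Condition (F) is an algebraic counterpart of Li's finite approximation theorem, and its proof is the canonical extension argument of~\cite{KM}. Condition (G) lets us glue elements chosen separately for different roots.

\begin{lemma}\label{lem:adequate}
Every e.c.\ $\IEL$-algebra is adequate.
\end{lemma}

\begin{proof}
Let $A$ be e.c., with canonical frame $X$.

\emph{Condition} (F). If $b\le p$ and $\Box p\le p$, then $\Box^nb\le p$ for all $n$. Conversely, suppose $a\not\preceq b$, and let $P=\bigcup_n\widehat{\Box^nb}$. By compactness, $\widehat a\not\subseteq P$. If $R[x]\subseteq P$, then compactness gives $R[x]\subseteq\widehat{\Box^nb}$ for some $n$, so $x\in P$. Thus $P$ solves $b\le p$, $\Box p\le p$, $a\not\le p$ in $\Up(X)$, and there is a solution in $A$.

\emph{Condition} (G). Write $U_i=[u_i]$, so that $u_i\land u_j\le d$ for $i\ne j$. We replace $\widehat d$ by $\ell$ copies. Let
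\[
X'=(X\setminus\widehat d\,)\cup(\widehat d\times\{1,\dots,\ell\}),
\]
with projection $\pi\colon X'\to X$. Put $J(x,i)=\{i\}$. For $x\notin\widehat d$, put $J(x)=\{i\}$ if $u_i\in x$, and $J(x)=\{1,\dots,\ell\}$ if there is no such $i$. For $S\in\{\le,R\}$, define
\[
\xi\mathrel{S}\xi'\quad\Longleftrightarrow\quad\pi(\xi)\mathrel{S}\pi(\xi')\text{ and }J(\xi')\subseteq J(\xi).
\]
Suppose $\pi(\xi)\mathrel{S}x$. If $x\in\widehat d$, then $\xi\mathrel{S}(x,i)$ for any $i\in J(\xi)$. Otherwise $\pi(\xi)\notin\widehat d$ and $J(x)\subseteq J(\xi)$, so $\xi\mathrel{S}x$. It follows that $X'$ is a frame and $\pi$ is a surjective bounded morphism. Regard $A$ as a subalgebra of $\Up(X')$.

The set $a=\bigcup_i(\widehat{a_i}\times\{i\})$ is an upset, and it agrees with $a_i$ above every point $\xi$ with $J(\xi)=\{i\}$. Hence it solves
\[
a\le a_1\lor\dots\lor a_\ell,\qquad u_i\le d\lor(a\leftrightarrow a_i)\quad(1\le i\le\ell).
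\]
There is therefore a solution in $A$, and it is as required because $[d]=\varnothing$.
\end{proof}

\begin{lemma}\label{lem:rich}
Every non-trivial countably compact e.c.\ $\IEL$-algebra is rich.
\end{lemma}

\begin{proof}
Let $A$ be such an algebra, with canonical frame $X$.

\emph{Condition} (C). It suffices to find $w$ in an extension. Since $\neg q=0$, every maximal point $m$ of $X$ contains $q$, and hence every $c_n$. Below each such $m$, add a chain of new points
\[
m>(m,0)>(m,1)>\cdots.
\]
For $x\in X$, put $x<(m,n)$ iff $x\le m$ and $c_n\notin x$. This defines a poset $X'$, because the sets $\widehat{c_n}$ are increasing upsets containing all maximal points. Keep $R$ on $X$, and let $R$ coincide with $<$ on pairs involving a new point.

To see that $X'$ is a frame, suppose $\xi\le\xi'\mathrel{R}\zeta'\le\zeta$, with at least one of these points new. If $\xi$ or $\zeta$ is new, then $\xi\ne\zeta$, since new points are $R$-irreflexive; hence $\xi\mathrel{R}\zeta$. Otherwise $\zeta$ is an old point above a new one, so it is maximal and \eqref{eq:max} applies. By \eqref{eq:max} again, the map fixing $X$ and sending $(m,n)$ to $m$ is a surjective bounded morphism. Under the resulting embedding, $q$ and $c_n$ become $\widehat q$ and $\widehat{c_n}$ together with all new points.

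Let $w=\widehat q\subseteq X$. No point of $w$ is below a new point, so $w$ is an upset of $X'$. Induction on $n$ gives
\begin{equation}\label{eq:teeth}
(m,j)\in\Box^nw\quad\Longleftrightarrow\quad j<n.
\end{equation}
Since $w\subseteq\Box^nw$, an old point $x$ belongs to $q\to\Box^nw$ iff it is below no $(m,j)$ with $j\ge n$. As $x$ lies below some maximal point, this holds iff $c_n\in x$. All new points belong to $q$, and $q\le c_n$. Hence $q\lor(q\to\Box^nw)=c_n$.

\emph{Condition} (T). Fix one maximal point $m$. Add the chain of points $(m,n)$ and one further point $\rho$ below this chain, this time putting no old point below a new one. Define $R$ as before and send all new points to $m$. This again gives an extension $\Up(X')$ of $A$. Take $q=X$ and $d=X'\setminus\{\rho\}$. Then $\neg q=0$ and $d\ne1$. Also $(m,k)\in\Box^{k+1}q\setminus\Box^kq$, so $(\Box^{k+1}q\to\Box^kq)\le d$ for all $k$. This system therefore has a solution $q,d$ in $A$.

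Suppose $[u]\ne\varnothing$, that is, $u\not\le d$. In the diagonal extension $A\times A$, the element $b=(1,0)$ satisfies $u\land b\not\le d$ and $u\land\neg b\not\le d$. Such a $b$ exists in $A$, so $[u]$ has at least two points.
\end{proof}

\section{Coding the Natural Numbers}

Throughout this section, $A$ is adequate. \emph{Definable} means definable by a first-order formula that does not depend on $A$; any chosen elements are treated as free variables of the formula.

\subsection{Names and Open Sets}

A \emph{base} is a pair $(d,q)$ such that $\neg q=0$ and every $s\preceq q$ satisfies $s\le d$. Fix a base, and write $Y=Y_d$ and $q_k=\Box^kq$. A \emph{name} is an element $s\preceq q$.

For $y\in Y$, write $s\le_yt$ if $(s\to t)\in y$, and $s\equiv_yt$ if $(s\leftrightarrow t)\in y$. By \eqref{eq:strong}, $s\le_yt$ implies $\Box s\le_y\Box t$. The \emph{height} of a name $s$ at $y$ is
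\[
|s|_y=\min\{k:s\le_yq_k\}.
\]
It is a locally constant function of $y$. Conversely, a locally constant $\kappa\colon Y\to\omega$ has finite range, so (G) gives a name $s_\kappa$ with
\begin{equation}\label{eq:glue}
s_\kappa\equiv_yq_{\kappa(y)}\qquad\text{for all }y\in Y.
\end{equation}

For $v\in A$ and a name $s$, define the open set
\[
O(v,s)=\bigcup_{n\ge0}\bigl[s\to\bigl(q\lor(q\to\Box^nv)\bigr)\bigr].
\]
We have $O(v,q)=Y$. If $s\le_yt$ and $y\in O(v,t)$, then $y\in O(v,s)$. In particular, whether $y\in O(v,s)$ depends on $s$ only up to $\equiv_y$.

\begin{lemma}[Realisation]\label{lem:realise}
Suppose $A$ is rich. Let $Y=W_0\supseteq W_1\supseteq\cdots$, where each $W_k$ is a countable union of clopen sets. Then there is $v\in A$ such that, for every name $s$,
\[
O(v,s)=\{y:y\in W_{|s|_y}\}.
\]
\end{lemma}

\begin{proof}
Write $W_k$ as an increasing union of clopen sets $W_{k,n}$, with $W_{0,n}=Y$. Let $\kappa_n(y)=\max\{k\le n:y\in W_{k,n}\}$. These functions are locally constant and non-decreasing in $n$. Moreover, $j\le\kappa_n(y)$ for some $n$ iff $y\in W_j$. Put $c_n=q\lor s_{\kappa_0}\lor\dots\lor s_{\kappa_n}$, so that $c_n\equiv_yq_{\kappa_n(y)}$ for all $y$. Let $v$ be given by (C) for this sequence. Then $y\in O(v,s)$ iff $s\le_yc_n$ for some $n$, iff $|s|_y\le\kappa_n(y)$ for some $n$.
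\end{proof}

\subsection{Codes}

Now fix also $w,w'\in A$, and define the closed set
\[
Z=\bigcap\bigl\{\,\overline{O(w',s)\setminus O(w,s)}:s\text{ is a name and }\Box q\le s\,\bigr\}.
\]
An inclusion between subsets of $Y$ holds \emph{near} $z$ if it holds within some neighbourhood of $z$. For names $s,t$, put
\[
s\sqsubseteq_zt\quad\Longleftrightarrow\quad O(w,t)\subseteq O(w,s)\text{ near }z.
\]
This is a preorder on names. It contains $\le_z$, and $q\sqsubseteq_zt$ for every $t$.

\begin{definition}
The tuple $(d,q,w,w')$ is a \textbf{code} if $(d,q)$ is a base, $Z\ne\varnothing$, and for all $z\in Z$, all $k$ and all names $s,t$,
\[
|q_k|_z=k\qquad\text{and}\qquad s\sqsubseteq_zt\iff|s|_z\le|t|_z.
\]
A code is \textbf{full} if every non-empty intersection of countably many clopen subsets of $Z$ has non-empty interior in $Z$.
\end{definition}

The definition refers to the standard natural numbers. The next two lemmas show that being a code is nevertheless a first-order property.

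\begin{lemma}\label{lem:basic}
Being a base and being a name are definable, as are the following relations:
\begin{enumerate}
\item $[u]\subseteq O(v,s)$;
\item $[u]\cap O(v,s)\subseteq O(v',t)$;
\item $[u]\cap Z=\varnothing$;
\item $O(v,s)\subseteq O(v',t)$ near every point of $[u]\cap Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
The relation $\preceq$ is definable by (F), which deals with bases and names. By compactness, (1) holds iff there is $c$ such that $q\land c\preceq v$ and $[u]\subseteq[s\to(q\lor c)]$. Relation (2) says that every clopen subset of $[u]\cap O(v,s)$ is contained in $O(v',t)$.

We claim that (3) holds iff $[u]\cap O(w',s)\subseteq O(w,s)$ for some name $s\ge\Box q$. This condition is clearly sufficient. If (3) holds, compactness gives a clopen partition $U_1,\dots,U_\ell$ of $Y$ and names $s_i\ge\Box q$ with $[u]\cap U_i\cap O(w',s_i)\subseteq O(w,s_i)$. Apply (G) to the $s_i$ and join the result with $\Box q$ to obtain $s$.

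Finally, by compactness, (4) holds iff some $u'$ satisfies $[u]\cap Z\subseteq[u']$ and $[u']\cap O(v,s)\subseteq O(v',t)$.
\end{proof}

The clopen subsets of $Z$ are the sets $[u]\cap Z$. By (3), we can quantify over them and express Boolean conditions on them.

\begin{lemma}\label{lem:codes}
Being a code is definable.
\end{lemma}

\begin{proof}
For a base $(d,q)$, consider the following conditions, where $s,t$ range over names and $z$ over $Z$.
\begin{itemize}
\item[(K0)] $Z\ne\varnothing$, and each set $\{z:s\sqsubseteq_zt\}$ is clopen in $Z$.
\item[(K1)] For all $s,t,z$, either $t\sqsubseteq_zs$ or $\Box s\sqsubseteq_zt$.
\item[(K2)] For each $s$ there is $t$ such that, for all $z$, either $s\le_zq$, or both $s\not\sqsubseteq_zt$ and $s\le_z\Box t$.
\item[(K3)] For each $s$ there is $t$ such that $t\not\sqsubseteq_zs$ for all $z$.
\end{itemize}
The set in (K0) is always open in $Z$, so it is clopen iff it has a largest clopen subset. Thus (K0) is definable by Lemma~\ref{lem:basic}(4). Given (K0), the quantifiers over $z$ in (K1)--(K3) express Boolean conditions on definable clopen sets. It remains to show that the four conditions characterise codes.

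A code satisfies (K0) because heights are locally constant, and (K1) because $|\Box s|_z\le|s|_z+1$. For (K2), take $t=s_\kappa$ with $\kappa(y)=\max(|s|_y-1,0)$. For (K3), take $t=q_{k+1}$, where $s\le q_k$.

Conversely, assume the four conditions and fix $z\in Z$. We show by induction on $k$ that, for all names $s$,
\begin{equation}\label{eq:height}
s\sqsubseteq_zq_k\quad\Longleftrightarrow\quad s\le_zq_k.
\end{equation}
Only the forward direction needs proof. Let $s\sqsubseteq_zq_k$; we may assume $s\not\le_zq$. For the name $t$ given by (K2), we have $q_k\not\sqsubseteq_zt$. Hence $k>0$, and (K1) gives $t\sqsubseteq_zq_{k-1}$. By induction, $t\le_zq_{k-1}$, so $s\le_z\Box t\le_zq_k$.

Next let $t$ be any name, and let $k=|t|_z$. Then $t\sqsubseteq_zq_k$. Also $q_k\sqsubseteq_zt$: this is clear if $k=0$, and otherwise it follows from (K1), since $t\not\sqsubseteq_zq_{k-1}$ by \eqref{eq:height}. Therefore $s\sqsubseteq_zt$ iff $s\sqsubseteq_zq_k$, iff $|s|_z\le|t|_z$.

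Finally, if $|q_k|_z<k$, then $q_k\le_zq_{k-1}$. Repeated application of $\Box$ gives $t\le_zq_{k-1}$ for every name $t$, contrary to (K3).
\end{proof}

\subsection{Existence of Full Codes}

The first step below is a topological variant of the dimension argument in~\cite[Lemma~2.1]{BPT}. The last step adapts the classical proof that non-empty $G_\delta$ subsets of $\beta\omega\setminus\omega$ have interior points.

\begin{theorem}\label{thm:full}
Every rich algebra has a full code. A single first-order formula defines the full codes in all rich algebras.
\end{theorem}

\begin{proof}
Take $d,q$ from (T). Since $q_k\le(q_{k+1}\to q_k)\le d$, they form a base, and $|q_k|_y=k$ for every $y\in Y$. The non-empty Stone space $Y$ has no isolated points. It therefore maps continuously onto the Cantor space, and hence onto $(\omega+1)^\omega$. Let $f_0,f_1,\dots\colon Y\to\omega+1$ be the components of such a map, and put
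\[
W_k=\{y:f_i(y)<\omega\text{ for all }i<k\},\qquad D_k=W_k\setminus W_{k+1}.
\]
By Lemma~\ref{lem:realise}, choose $w$ for the sequence $W_0,W_1,W_2,\dots$ and $w'$ for the sequence $W_0,W_0,W_1,\dots$. A name $s\ge\Box q$ has positive height everywhere. On the clopen set where its height is $k+1$, the set $O(w',s)\setminus O(w,s)$ agrees with $D_k$. Consequently,
\[
Z=\bigcap_{k\ge0}\overline{D_k}.
\]

\emph{Step 1: the tuple is a code.} Suppose $Z=\varnothing$. By compactness, $Y=V_0\cup\dots\cup V_m$ for clopen sets with $V_k\cap D_k=\varnothing$. Choose natural numbers $n_0,\dots,n_m$ successively. On the compact set
\[
V_k\cap\{y:f_i(y)=n_i\text{ for all }i<k\},
\]
the function $f_k$ is finite, hence bounded; let $n_k$ exceed all its values there. A point with $f_k(y)=n_k$ for all $k\le m$ lies in no $V_k$, a contradiction.

For $z\in Z$, we have $W_j\subseteq W_k$ near $z$ iff $k\le j$. Indeed, if $j<k$, then $D_j\subseteq W_j\setminus W_k$ meets every neighbourhood of $z$. Since $O(w,s)=W_{|s|_z}$ near $z$, the tuple is a code.

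For the remaining steps, put $E_n=\{y:f_0(y)=n\}$ and $Z_m=\overline{D_1}\cap\dots\cap\overline{D_m}$ for $m\ge1$. Then $W_1$ is the disjoint union of the clopen sets $E_n$. Since $D_0$ is closed, $Z=\bigl(\bigcap_mZ_m\bigr)\setminus W_1$.

\emph{Step 2: a clopen set $U$ that meets $Z$ also meets $Z_m\cap W_1$.} Otherwise, each $U\cap E_n$ is covered by clopen sets $V_{n,1},\dots,V_{n,m}\subseteq E_n$ with $V_{n,k}\cap D_k=\varnothing$. Consider the following requirements on clopen sets $V_1,\dots,V_m$:
\[
U\subseteq V_1\cup\dots\cup V_m,\qquad V_k\cap E_n=V_{n,k}\quad(1\le k\le m,\ n\ge0).
\]
Any finitely many can be met, by letting each $V_k$ contain everything outside the sets $E_n$ that they mention. Countable compactness gives a solution. As $D_k\subseteq W_1$ for $k\ge1$, each $V_k$ misses $D_k$, and so misses its closure. Thus $U\cap Z=\varnothing$, a contradiction.

\emph{Step 3: the code is full.} Let $U_1,U_2,\dots$ be clopen neighbourhoods in $Y$ of a point of $Z$. After shrinking them, we may assume that they decrease and that $U_m$ misses $E_0,\dots,E_m$. By Step~2, choose $y_m\in U_m\cap Z_m\cap W_1$ and a clopen set $P_m$ with $y_m\in P_m\subseteq U_m\cap W_1$. Consider the requirements
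\[
P_m\subseteq V\subseteq U_m\cup P_1\cup\dots\cup P_{m-1}\qquad(m\ge1).
\]
The first $N$ are met by $P_1\cup\dots\cup P_N$, so some clopen $V$ meets them all. A cluster point of $(y_m)$ belongs to $V$, to every $Z_m$ and to no $E_n$. Hence $V\cap Z\ne\varnothing$. As $Z$ misses every $P_m$, we have $V\cap Z\subseteq\bigcap_mU_m$.

\emph{Definability.} Consider now any code in a rich algebra. Apply Lemma~\ref{lem:realise} to sequences of the form $Y,W,W,\dots$. Since $|q_1|_z=1$ on $Z$, the sets $Z\setminus O(v,q_1)$ are exactly the countable intersections of clopen subsets of $Z$. Such a set is empty iff $Z\subseteq[u]\subseteq O(v,q_1)$ for some $u$. It has non-empty interior in $Z$ iff some $[u]$ meets $Z$ while every clopen subset of $[u]\cap O(v,q_1)$ misses $Z$. Both conditions are definable by Lemma~\ref{lem:basic}.
\end{proof}

\section{Complexity of the Theories}

We add names for functions, translate $\mathcal M$-sentences into the language of $\IEL$-algebras, and deduce the main theorem.

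\subsection{Translating Arithmetic}

Fix a code in an adequate algebra $A$. A name $t$ is a \emph{value} of $v\in A$ at a name $s$ if $O(v,s)=O(w,t)$ near every point of $Z$. We call $v$ a \emph{function name} if it has a value at every name and, whenever $t,t'$ are values at $s,s'$,
\[
|s|_z=|s'|_z\quad\Longrightarrow\quad|t|_z=|t'|_z\qquad\text{for all }z\in Z.
\]
These notions are definable, because in a code heights are compared by $\sqsubseteq_z$. For a function name $v$ and $z\in Z$, put $v_z(k)=|t|_z$, where $t$ is any value at $q_k$. Then $v_z(k)$ is locally constant in $z$, and $v_z(|s|_z)=|t|_z$ whenever $t$ is a value at $s$.

\begin{lemma}\label{lem:functions}
If $v$ is a function name, then $v_z\in\mathcal M$ for all $z\in Z$. If $A$ is rich, then for every $g\in\mathcal M$ there is a function name $v$ with $v_z=g$ for all $z\in Z$.
\end{lemma}

\begin{proof}
The first claim follows from $O(v,q)=O(w,q)$ and $O(v,q_{k+1})\subseteq O(v,q_k)$. For the second, obtain $v$ from Lemma~\ref{lem:realise} with $W_k=O(w,q_{g(k)})$. Given a name $s$, use \eqref{eq:glue} to choose $t$ with $t\equiv_yq_{g(|s|_y)}$ for all $y$. Then $O(v,s)=O(w,t)$, and $|t|_z=g(|s|_z)$ on $Z$. Any other value at $s$ has the same heights on $Z$, by the definition of a code.
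\end{proof}

Let $\theta$ be an $\mathcal M$-formula whose free variables have been replaced by names and function names. Let $\|\theta\|$ be the set of $z\in Z$ at which $\theta$ is true when each $s$ is read as $|s|_z$ and each $v$ as $v_z$. For atomic $\theta$, this set is clopen and definable from the names. For non-empty clopen $U\subseteq Z$, define:
\begin{itemize}
\item $U\Vdash\theta$ iff $U\subseteq\|\theta\|$, for atomic $\theta$;
\item $U\Vdash\theta\land\eta$ iff $U\Vdash\theta$ and $U\Vdash\eta$;
\item $U\Vdash\neg\eta$ iff no non-empty clopen $U'\subseteq U$ satisfies $U'\Vdash\eta$;
\item $U\Vdash\forall x\,\eta(x)$ iff $U\Vdash\eta(s)$ for every name $s$;
\item $U\Vdash\forall g\,\eta(g)$ iff $U\Vdash\eta(v)$ for every function name $v$.
\end{itemize}
From $\theta$ we can compute a first-order formula expressing $[u]\cap Z\Vdash\theta$.

\begin{lemma}\label{lem:truth}
Suppose that $\theta$ has no function quantifiers, or that $A$ is rich and the code is full. Then $\|\theta\|$ has the Baire property in $Z$, and $U\Vdash\theta$ iff $U\setminus\|\theta\|$ is meagre in $Z$.
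\end{lemma}

\begin{proof}
We use induction on $\theta$. The atomic case follows from the Baire category theorem for the compact Hausdorff space $Z$, and conjunction is immediate. For negation, a set with the Baire property is meagre in $U$ iff it is comeagre in no non-empty clopen subset of $U$. For a number quantifier, use
\[
\|\forall x\,\eta(x)\|=\bigcap_k\|\eta(q_k)\|\subseteq\|\eta(s)\|\qquad\text{for every name }s.
\]

Let $\theta=\forall g\,\eta(g)$, so that $A$ is rich and the code is full. Call a non-empty clopen subset of $Z$ \emph{constant} if $|s|_z$ and $v_z$ are constant on it for all names and function names in $\theta$. The points at which these have prescribed values form a countable intersection of clopen sets. By fullness, every non-empty clopen set therefore contains a constant one. A constant set is contained in $\|\theta\|$ or disjoint from it, so $\|\theta\|$ differs from an open set by a nowhere dense set.

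If $U\setminus\|\theta\|$ is meagre, then so is $U\setminus\|\eta(v)\|$ for each function name $v$, and $U\Vdash\theta$ by induction. Otherwise, some constant $U'\subseteq U$ is disjoint from $\|\theta\|$. One function $g\in\mathcal M$ is then a counterexample throughout $U'$. Lemma~\ref{lem:functions} gives a function name $v$ with $U'\cap\|\eta(v)\|=\varnothing$. By induction, $U\nVdash\eta(v)$.
\end{proof}

\begin{theorem}[Translation]\label{thm:translate}
There are computable translations $\theta\mapsto\theta^\flat$ of simple sentences, and $\theta\mapsto\theta^\sharp$ of all $\mathcal M$-sentences, into first-order sentences about $\IEL$-algebras such that:
\begin{enumerate}
\item if some adequate algebra satisfies $\theta^\flat$, then $\theta$ is true;
\item if $\theta$ is simple and true, then every rich algebra satisfies $\theta^\flat$;
\item a rich algebra satisfies $\theta^\sharp$ iff $\theta$ is true.
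\end{enumerate}
\end{theorem}

\begin{proof}
For simple $\theta=\exists\bar g\,\eta(\bar g)$, let $\theta^\flat$ say that there are a code and function names $\bar v$ with $Z\Vdash\eta(\bar v)$. If this holds in an adequate algebra, then $\|\eta(\bar v)\|$ is comeagre by Lemma~\ref{lem:truth}. It contains a point $z$, and the functions $\bar v_z$ witness $\theta$. Claim (2) follows from Theorem~\ref{thm:full} and Lemmas~\ref{lem:functions} and~\ref{lem:truth}.

Let $\theta^\sharp$ say, using the formula from Theorem~\ref{thm:full}, that there is a full code with $Z\Vdash\theta$. For a sentence, $\|\theta\|$ is $Z$ if $\theta$ is true and empty otherwise. Since rich algebras have full codes, Lemma~\ref{lem:truth} gives (3).
\end{proof}

\subsection{The Main Theorem}

\begin{theorem}\label{thm:main}
Let $L$ be a logic with $\IEL^-\subseteq L\subseteq\IEL$.
\begin{enumerate}
\item $\Te(L)$ is $\Pi^1_1$-hard.
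\item True second-order arithmetic reduces to $\Tg(L)$.
\item There are $2^{\aleph_0}$ pairwise elementarily inequivalent e.c.\ $L$-algebras.
\end{enumerate}
If $L$ is recursively axiomatisable, in particular if $L$ is $\IEL^-$ or $\IEL$, then $\Te(L)$ is $\Pi^1_1$-complete and $\Tg(L)$ is many-one equivalent to true second-order arithmetic.
\end{theorem}

\begin{proof}
The $L$-algebras satisfying $\Box0=0$ are exactly the $\IEL$-algebras, and this sentence is preserved and reflected by embeddings. Hence an $\IEL$-algebra is e.c.\ as an $L$-algebra iff it is e.c.\ as an $\IEL$-algebra. The same holds for genericity, by the uniqueness in Theorem~\ref{thm:generic}. Let $\varepsilon$ be the sentence ``$\Box0=0$ and $0\ne1$''.

(1) Every e.c.\ $\IEL$-algebra is adequate by Lemma~\ref{lem:adequate}, and a rich one exists by Lemmas~\ref{lem:compact} and~\ref{lem:rich}. By Theorem~\ref{thm:translate}, a simple sentence $\theta$ is false iff $(\varepsilon\Rightarrow\neg\theta^\flat)\in\Te(L)$. Apply Lemma~\ref{lem:arith}.

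(2) Every non-trivial generic $\IEL$-algebra embeds into a rich generic algebra, and the embedding is elementary. Thus $\theta$ is true iff $(\varepsilon\Rightarrow\theta^\sharp)\in\Tg(L)$. Apply Lemma~\ref{lem:arith} again.

(3) A countable $\IEL$-algebra is e.c.\ iff each existential sentence with parameters is either true in it or refutable from its diagram and the axioms of $\IEL$-algebras. This is an arithmetical condition on the diagram. By the L\"owenheim--Skolem theorem, the complete theories of e.c.\ $\IEL$-algebras therefore form a lightface $\Sigma^1_1$ set. This set contains the theory of a rich algebra, which is not hyperarithmetical by Theorem~\ref{thm:translate}(3). Harrison's theorem~\cite[4F.1]{Moschovakis} states that a $\Sigma^1_1$ set with a non-hyperarithmetical member has a non-empty perfect subset.

The upper bounds in the last assertion are those of Theorem~\ref{thm:generic}.
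\end{proof}

\section{Consequences for Closure Algebras}

The modality of $S4$ is idempotent, so its own iterates cannot serve as numbers. With one parameter, however, it defines an $\IEL$ modality to which Theorem~\ref{thm:translate} applies.

Let $C$ be a closure algebra, with interior operator $\mathrm I$ and Boolean complement $-$. Call $e\in C$ \emph{splitting} if $\mathrm Ie=\mathrm I(-e)=0$. For such $e$, let $H(C,e)$ be the Heyting algebra of open elements with
\[
\Box a=\mathrm I\bigl(-e\lor\mathrm I(e\lor a)\bigr).
\]
This operation preserves finite meets and $0$, and $a\le\Box a$ for open $a$. Hence $H(C,e)$ is an $\IEL$-algebra. Quantifier-free conditions on its elements translate into quantifier-free conditions in $C$.

\begin{lemma}\label{lem:closure}
Every e.c.\ closure algebra $C$ has a splitting element, and $H(C,e)$ is adequate for every splitting $e$. If $C$ is also non-trivial and countably compact, then $H(C,e)$ is rich for every splitting $e$.
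\end{lemma}

\begin{proof}
Embed $C$ into the power set of its canonical preorder $X$ of ultrafilters, where $\mathrm IU=\{x:{\uparrow}x\subseteq U\}$. A surjective bounded morphism of preorders $X'\to X$ gives an extension $\mathcal P(X')$ of $C$. The product of $X$ with a two-point cluster gives an extension with a splitting element, so $C$ has one.

Fix a splitting $e$. In any of these preorders, the operation $\Box$ on upsets is induced by the relation
\[
x\mathrel{R}x'\quad\Longleftrightarrow\quad x\le x_1\le x_2\le x'\text{ for some }x_1\in e\text{ and }x_2\notin e.
\]
We repeat the proofs of Lemmas~\ref{lem:adequate} and~\ref{lem:rich} with these extensions.

For (F), the sets ${\uparrow}x$ in $X$ are compact, so $\mathrm I$ commutes with increasing unions of clopen sets. Applying this twice shows that $P=\bigcup_n\widehat{\Box^nb}$ satisfies $\Box P=P$. The rest of that argument is unchanged. For (G), use the same construction with the relation $\le$ alone; the inequalities to be solved do not involve $\Box$.

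Now let $C$ be non-trivial and countably compact. Then $H(C,e)$ is countably compact. By compactness and Zorn's lemma, every point of $X$ lies below a final cluster $K$. Each such $K$ meets both $\widehat e$ and its complement, and $K\subseteq\widehat q$ whenever $q$ is open and $\neg q=0$ in $H(C,e)$.

In the constructions for (C) and (T), replace each maximal point by a final cluster $K$. Replace the new point of index $n$ by two consecutive points $(K,n)^-<(K,n)^+$. Map the lower one to a point of $K\setminus\widehat e$, and the upper one to a point of $K\cap\widehat e$. For (T), map $\rho$ anywhere in $K$. These maps are bounded morphisms, because every new point lies below all of its cluster $K$. Moreover, $(K,n)^\pm\mathrel{R}(K,j)^\pm$ iff $j<n$, for every choice of signs. Hence \eqref{eq:teeth} holds for both points of index $j$, and the computations for (C) and (T) are as before. Finally, $(1,0)$ and $(0,1)$ are open in $C\times C$, so the argument excluding isolated points also applies.
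\end{proof}

\begin{theorem}
The theory of e.c.\ closure algebras is $\Pi^1_1$-complete. The theory of generic closure algebras is many-one equivalent to true second-order arithmetic. There are $2^{\aleph_0}$ pairwise elementarily inequivalent e.c.\ closure algebras.
\end{theorem}

\begin{proof}
For a sentence $\sigma$ about $\IEL$-algebras, let $\sigma^*$ say that $H(C,e)\models\sigma$ for some splitting $e$. Combine Lemmas~\ref{lem:compact} and~\ref{lem:closure} with Theorem~\ref{thm:translate}. A simple sentence $\theta$ is true iff some e.c.\ closure algebra satisfies $(\theta^\flat)^*$. A non-trivial generic closure algebra has a countably compact generic elementary extension, so it satisfies $(\theta^\sharp)^*$ iff $\theta$ is true. Lemma~\ref{lem:arith} gives the lower bounds, and Theorem~\ref{thm:generic} the upper bounds. The last claim follows as in Theorem~\ref{thm:main}(3).
\end{proof}

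\section{Conclusion and Future Work}

Adding the modality of $\IEL$ to Heyting algebras changes the theory of existentially closed algebras from decidable to $\Pi^1_1$-complete. In particular, that theory has no recursive, or even hyperarithmetical, set of axioms. The fixed-point condition in Li's counterexample is what makes the coded numbers standard in every existentially closed algebra. Countable compactness then supplies the codes and the second-order quantifiers.

Our argument does not determine the complexity of the theory of the finitely generic algebras, since it does not show that they contain codes. It also gives nothing for the extensions of $\IEL^-$ by $\Box^{n+1}\varphi\to\Box^n\varphi$, in whose algebras there are no codes. Finally, root spaces use Heyting implication, and it would be interesting to know whether the same bounds hold for the variety of all modal algebras.

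\begin{thebibliography}{99}

\bibitem{AH}
R. Alur and T. A. Henzinger. A really temporal logic. \emph{Journal of the ACM}, 41(1):181--203, 1994.

\bibitem{AP}
S. Artemov and T. Protopopescu. Intuitionistic epistemic logic. \emph{The Review of Symbolic Logic}, 9(2):266--298, 2016.

\bibitem{BPT}
M. Boja\'nczyk, P. Parys, and S. Toru\'nczyk. The MSO+U theory of $(\mathbb N,<)$ is undecidable. In \emph{STACS 2016}. arXiv:1502.04578.

\bibitem{GZ}
S. Ghilardi and M. Zawadowski. Model completions and r-Heyting categories. \emph{Annals of Pure and Applied Logic}, 88(1):27--46, 1997.

\bibitem{GS}
Y. Gurevich and S. Shelah. Interpreting second-order logic in the monadic theory of order. \emph{The Journal of Symbolic Logic}, 48(3):816--828, 1983.

\bibitem{HW}
J. Hirschfeld and W. H. Wheeler. \emph{Forcing, Arithmetic, Division Rings}. Lecture Notes in Mathematics 454. Springer, 1975.

\bibitem{KM}
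T. Kowalski and G. Metcalfe. Uniform interpolation and coherence. \emph{Annals of Pure and Applied Logic}, 170(7):825--841, 2019.

\bibitem{KY}
V. N. Krupski and A. Yatmanov. Sequent calculus for intuitionistic epistemic logic IEL. In \emph{LFCS 2016}, Lecture Notes in Computer Science 9537, pages 187--201. Springer, 2016.

\bibitem{Li}
X. Li. The failure of the uniform interpolation property of intuitionistic epistemic logic IEL. arXiv:2611.38896, 2026.

\bibitem{Lipparini}
P. Lipparini. Existentially complete closure algebras. \emph{Bollettino dell'Unione Matematica Italiana D (6)}, 1:13--19, 1982.

\bibitem{Moschovakis}
Y. N. Moschovakis. \emph{Descriptive Set Theory}. Second edition. American Mathematical Society, 2009.

\bibitem{Pitts}
A. M. Pitts. On an interpretation of second order quantification in first order intuitionistic propositional logic. \emph{The Journal of Symbolic Logic}, 57(1):33--52, 1992.

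\bibitem{Robinson}
A. Robinson. Infinite forcing in model theory. In \emph{Proceedings of the Second Scandinavian Logic Symposium}, pages 317--340. North-Holland, 1971.

\bibitem{Scowcroft}
P. Scowcroft. Existentially closed closure algebras. \emph{Notre Dame Journal of Formal Logic}, 61(4):623--661, 2020.

\end{thebibliography}
\end{document}
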